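\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mechanism}{Mechanism}

\title{Collusion Off The Winning Path In Query Incentive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collusion-proofness in query incentive networks is usually tested along the winning path. When several agents can solve the task, agents on a losing path can also merge, shorten their path and win. We ask which mechanisms survive this. We consider risk-neutral agents, connected coalitions that pose as one agent, and anonymous lotteries that always select a solver with no solver above him.

For positive rewards determined by an agent's depth and the length of the selected path, we prove that some lottery is incentive compatible and proof against pairs if and only if the rewards ignore the length. We then give a budget balanced, incentive compatible mechanism that resists coalitions of up to $\gamma+1$ agents and limits Sybil gains to any chosen factor $\sigma>1$. With $k$ solvers, its expected path length exceeds the shortest by at most $\gamma\log_h k$, where $h=\sigma(1-(1-1/\sigma)^{\gamma+1})$. Within this class of rewards, its worst-case excess is optimal up to a factor of $14$ for all parameters, and asymptotically optimal as $k\to\infty$. Finally, we drop the budget and Sybil constraints and allow arbitrary nonnegative payments that give every agent on the path at least one unit. The optimal worst-case expected overpayment for resisting coalitions of all sizes is then exactly $k-1$.
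\end{abstract}

\section{Introduction}

``All roads lead to Rome,'' the saying goes. A question passed from friend to friend may likewise reach an answer along many routes. The task owner then makes two decisions: which route to use, and how to reward the agents on it. The obvious route is the shortest, since every agent on it has to relay the answer and be paid.

Two manipulations complicate the rewards. In a Sybil attack, one agent poses as several. In a collusion, several agents pose as one. Positive rewards cannot prevent both exactly \citep{nath,zzz,tz}. \citet{tz} therefore propose two compromises, the Tree Dependent Geometric Mechanism (TDGM) and the Generalized Contribution Reward Mechanism (GCRM). They also argue that both are core-selecting, because agents on the shortest path have nothing to gain from agents outside it.

This argument raises a question about the agents outside. Suppose that the owner has two friends. One knows the answer, and the other has a child who knows it. The second friend and his child earn nothing. If they pose as one agent, they tie for the shortest path and win half of the time. So the shortest path rule itself invites collusion, whatever positive rewards are used. Which mechanisms remain collusion-proof when the losers may collude too, and how short a path can they select?

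We answer both parts, for the anonymous lotteries over solvers defined in Section~\ref{sec:model}. Write $x(i,n)>0$ for the reward at depth $i$ on a selected path of length $n$.
\begin{itemize}
\item The function $x$ can be made incentive compatible and proof against pairs exactly when it does not depend on $n$ (Theorem~\ref{thm:char}). No such lottery repairs TDGM or GCRM.
\item Among these reward functions, we determine the least worst-case excess path length in terms of the coalition size, the permitted Sybil gain and the number $k$ of solvers. The bounds match within a factor of $14$ everywhere, and asymptotically in two regimes (Theorems~\ref{thm:lower} and~\ref{thm:gfm}). The mechanism draws the path from a flow whose capacities shrink with depth.
\item If payments may depend on the entire tree, each agent on the path is owed one unit, and no budget or Sybil constraint is imposed, then full collusion-proofness costs exactly $k-1$ extra units in the worst case (Theorem~\ref{thm:ufm}).
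\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:imp} contains the characterization and the lower bounds. Sections~\ref{sec:gfm} and~\ref{sec:ufm} present the two mechanisms, Section~\ref{sec:num} evaluates the bounds numerically, and Section~\ref{sec:con} concludes.

\section{Literature Review}\label{sec:lit}

We draw on work about query incentives, about false identities and collusion, and about randomized selection.

Query incentive networks originate with \citet{kr}. \citet{chen} describe two rules for choosing among solvers, the random walk and the shortest path. They use the latter to deter Sybil attacks in equilibrium on a random tree. We borrow the random walk for the easy direction of Theorem~\ref{thm:char}, and their unit minimum reward for Section~\ref{sec:ufm}.

\citet{nath} introduce the merging attack and approximate Sybil-proofness. They show that geometric rewards on a winning chain resist merging while keeping the Sybil gain below $1+\varepsilon$. \citet{zzz} show that their Double Geometric Mechanism (DGM) is Sybil-proof and resists pairs. The closest work is \citet{tz}, which defines TDGM and GCRM and, following \citet{rahwan}, brings in the core. In all three papers, the collusion inequalities compare rewards on a path that wins both before and after the merger. Our definition also counts the change in the probability of winning. Randomization has been used against Sybil attacks in lottery trees \citep{dm} and against collusion in diffusion auctions \citep{pdm}, with different objectives.

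When the tree consists of disjoint paths, our lotteries are versions of known ones: exponential weights \citep{mt} and inverse gap weights \citep{al}. The constraints in that case resemble those of scheduling without payments, where \citet{kout} proves a tight ratio of $(k+1)/2$ for one task and $k$ machines. Lemma~\ref{lem:smooth}(b) is a packing argument of the kind used in differential privacy \citep{ht}. A lottery that simply weights the solvers can be captured by one who copies his answer to many identities. We prevent this with capacities on all agents. Flows under depth-dependent capacities are a classical tool on trees \citep{lyons}; what we add is a particular flow and its incentive analysis.

\section{Preliminaries and Model}\label{sec:model}

A \emph{query tree} $T$ is a finite tree rooted at the owner $r$. The other vertices are agents, and some of them are \emph{solvers}. An agent $v$ has depth $d_v\ge1$, parent $p_v$, set of children $c_v$ and subtree $T_v$. He is \emph{live} if $T_v$ contains a solver. He is \emph{active} if he is live and none of his proper ancestors is a solver. The least depth of a solver is $D=D(T)$.

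\begin{definition}
An \emph{allocation rule} assigns to every query tree with a solver a probability distribution on its active solvers, and is invariant under isomorphisms. A \emph{reward mechanism} is an allocation rule together with a function $x(i,n)\ge0$, $1\le i\le n$. If the selected solver has depth $n$, the agent at depth $i$ on the path to him receives $x(i,n)$. Nobody else is paid.
\end{definition}

The shortest path rule with uniform tie-breaking is an example. We write $\pi_v$ for the probability that $v$ is on the selected path. Agents are risk-neutral, and $U_v(T)$ is the expected reward of $v$. It is zero if no solver is reported.

\begin{definition}
The \emph{detour} of a rule on $T$ is $\mathbb E[n]-D(T)$. Its \emph{worst-case detour} $\Delta(k)$ is the supremum over trees with between $1$ and $k$ solvers.
\end{definition}

\subsection{Properties}

The basic properties follow \citet{tz}. Every incentive property is required on every query tree.

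\begin{definition}
A reward mechanism offers a \emph{profitable opportunity} (PO) if $x(i,n)>0$ for all $i\le n$. It is \emph{budget balanced} (BB) if $\sum_i x(i,n)\le\Pi$ for a constant $\Pi$, and \emph{$\rho$-split} if $x(i,n)\ge\rho\,x(i+1,n)$ for $i<n$. It is \emph{incentive compatible} (IC) if no agent raises his expected reward by hiding his answer, by not inviting some of his children, or both.
\end{definition}

In a \emph{Sybil attack}, agent $v$ replaces himself by a finite rooted tree of identities. Its root uses his single invitation from $p_v$. Each child of $v$, with his subtree, is attached to one of these identities or is not invited. If $v$ is a solver, any set of identities may report the answer; otherwise none may. The deviations in IC are the attacks with one identity.

\begin{definition}
A mechanism is \emph{$\sigma$-approximately Sybil-proof} ($\sigma$-ASP) if every Sybil attack by $v$ gives his identities a total expected reward of at most $\sigma U_v(T)$. It is \emph{Sybil-proof} (SP) if this holds with $\sigma=1$.
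\end{definition}

A \emph{coalition} is a nonempty set $S$ of agents that is connected in $T-r$. Its \emph{top} is its member of least depth. The tree $T/S$ is obtained by contracting $S$ to one agent $[S]$, who is a solver if some member of $S$ is.

\begin{definition}\label{def:cp}
For an integer $\gamma\ge1$, a mechanism is \emph{$(\gamma+1)$-collusion-proof} ($(\gamma+1)$-CP) if
\[
U_{[S]}(T/S)\le\sum_{v\in S}U_v(T)
\]
for every $T$ and every coalition $S$ of at most $\gamma+1$ agents. It is \emph{collusion-proof} (CP) if this holds for all $\gamma$.
\end{definition}

If $T$ is a path ending in its only solver, Definition~\ref{def:cp} gives the familiar inequalities $x(i,n)\le\sum_{t=0}^{j}x(i+t,n+j)$ for $j\le\gamma$.

\section{Impossibility Theorems}\label{sec:imp}

We first find the reward functions that are compatible with competition between solvers.

\begin{theorem}\label{thm:char}
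For a positive reward function $x$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some allocation rule makes $x$ IC and $2$-CP.
\item[(b)] Some allocation rule makes $x$ IC and CP.
\item[(c)] There is a sequence $(w_i)$ with $x(i,n)=w_i$ for all $n\ge i$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a)$\Rightarrow$(c).} We use three trees. Each begins with a path of $i$ agents ending at an agent $v$, with no solver above $v$.

First, let $v$ be a solver, and continue the path to a second solver at depth $n>i$. Agent $v$ earns $x(i,i)$, and earns $x(i,n)$ if he hides his answer. Hence $x(i,n)\le x(i,i)$.

Second, let $v$ be a non-solver with two branches, which end in solvers at depths $n$ and $n+1$, where $n>i$. Suppose that $x(i,n+1)<x(i,n)$. Agent $v$ can secure $x(i,n)$ by not inviting the longer branch. So IC forces this branch to have probability zero, and its agents earn nothing. If its last two agents merge, the branches become isomorphic and the merged agent earns $x(n,n)/2>0$. This contradicts $2$-CP. Hence $x(i,n)\le x(i,n+1)$ for $n>i$.

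Third, let $v$ be a non-solver whose children are $k$ solver leaves. Together, $v$ and one child earn $x(i,i+1)+x(i+1,i+1)/k$. By merging they become the only active solver and earn $x(i,i)$. Letting $k\to\infty$ gives $x(i,i)\le x(i,i+1)$.

Thus $x(i,i)\le x(i,i+1)\le x(i,n)\le x(i,i)$ for all $n>i$.

\textbf{(c)$\Rightarrow$(b).} Start at $r$, move repeatedly to a uniformly random live child, and stop at the first solver. As long as $v$ is live, $\pi_v$ does not depend on $T_v$. A misreport by $v$ therefore leaves $U_v=w_{d_v}\pi_v$ unchanged or makes it zero. A merged coalition earns exactly what its top earned before.

The implication (b)$\Rightarrow$(a) is immediate.
\end{proof}

\begin{corollary}
No allocation rule makes the rewards of TDGM, GCRM or DGM both IC and $2$-CP. No reward mechanism is PO, IC, SP and $2$-CP.
\end{corollary}

\begin{proof}
In these three families $0<x(1,n)\le C\alpha^{n-1}$ for constants $C$ and $\alpha<1$, so $x(1,n)$ depends on $n$. For the second claim, a lone solver at depth $1$ earns $w_1+w_2>w_1$ by splitting into two identities.
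\end{proof}

The core needs a separate comment. Read as saying that no coalition can raise its total reward by any joint action, it fails for every PO reward mechanism, including TDGM and GCRM. Let the owner's only child $v$ be a non-solver with two solver leaves $a,b$. The pair $\{v,a\}$ earns $x(1,2)+x(2,2)/2$, and it earns $x(1,2)+x(2,2)$ if $v$ does not invite $b$. Corollary~\ref{cor:core} will recover an approximate version.

We turn to the length of the selected path. For an integer $\gamma\ge1$ and a real $h>1$, let $\psi_{\gamma,h}:\mathbb R\to(0,\infty)$ be the piecewise linear function through the points $(m\gamma,h^m)$, $m\in\mathbb Z$. It is increasing and convex, and it satisfies
\begin{equation}\label{eq:period}
\psi_{\gamma,h}(t+\gamma)=h\,\psi_{\gamma,h}(t),\qquad \psi_{\gamma,h}(t)\ge h^{t/\gamma}.
\end{equation}
Our bounds are stated in terms of $B_{\gamma,h}(k)=\psi_{\gamma,h}^{-1}(k)$. Note that
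\begin{equation}\label{eq:B}
B_{\gamma,h}(k)\le\gamma\log_hk,\qquad\text{and}\qquad B_{\gamma,h}(k)=\frac{\gamma(k-1)}{h-1}\ \text{ for }1\le k\le h.
\end{equation}
For a Sybil factor $\sigma>1$, the relevant value of $h$ is
\begin{equation}\label{eq:h}
h=1+\delta+\dots+\delta^\gamma,\qquad\text{where }\delta=1-1/\sigma.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $\gamma\ge1$ and $\sigma>1$, and define $h$ by \eqref{eq:h}. Every reward mechanism that is PO, IC, $(\gamma+1)$-CP and $\sigma$-ASP has
\[
\Delta(k)\ge\tfrac1{14}B_{\gamma,h}(k).
\]
The factor $1/14$ improves to $1-o(1)$ as $k\to\infty$ with $\gamma,\sigma$ fixed, and also as $h/k\to\infty$.
\end{theorem}

The proof needs two lemmas. A \emph{$k$-spider} consists of $k$ paths from $r$, called legs, which share no agent and each end in their only solver. For fixed $k$, call a rule \emph{$(\gamma,h)$-smooth} if for every $\varepsilon>0$ there is an integer $L>\gamma$ with the following property. In a $k$-spider whose legs all have length at least $L$, shortening a leg of probability $y$ by $\gamma$ gives that leg probability at most $hy+\varepsilon$.

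\begin{lemma}\label{lem:smooth}
Let $k\ge2$. If a $(\gamma,h)$-smooth rule has detour at most $\Delta<\infty$ on every $k$-spider, then
\begin{enumerate}
\item[(a)] $\Delta\ge\gamma(k-1)/(2h+k-1)$;
\item[(b)] $\Delta\ge m\gamma(1-h^m/k)$ for every integer $m\ge1$;
\item[(c)] $\dfrac1\Delta\le\dfrac{h}{(k-1)a}+\dfrac1{\gamma-a}$ for every integer $0<a<\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\varepsilon$ and the corresponding $L$. In each part we finish by letting $\varepsilon\to0$. Legs of equal length have equal probability.

\textbf{(a)} Take one leg of length $L$ and $k-1$ legs of length $L+\gamma$. Each long leg has probability at most $\Delta/(\gamma(k-1))$. Shorten one of them. Each of the two short legs now has probability at least $(1-\Delta/\gamma)/2$. Hence
\[
\frac12\Big(1-\frac\Delta\gamma\Big)\le\frac{h\Delta}{\gamma(k-1)}+\varepsilon.
\]

\textbf{(b)} Take $k$ legs of length $L+m\gamma$ and shorten one of them $m$ times. Its probability starts at $1/k$ and ends at some $y\le h^m/k+\varepsilon\sum_{t<m}h^t$. The final detour is $m\gamma(1-y)$.

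\textbf{(c)} Take one leg of length $L+\gamma$ and $k-1$ legs of length $L+\gamma+a$. Each long leg has probability at most $\Delta/((k-1)a)$. Once shortened, it is shorter than every other leg by at least $\gamma-a$. Hence
\[
1-\frac{\Delta}{\gamma-a}\le\frac{h\Delta}{(k-1)a}+\varepsilon.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:const}
In Lemma~\ref{lem:smooth}, suppose that $1<h\le\gamma+1$, and put $B=B_{\gamma,h}(k)$. Then $\Delta\ge B/14$. Moreover, $\Delta\ge(1-o(1))B$ as $k\to\infty$ with $\gamma,h$ fixed, and as $h/k\to\infty$.
\end{lemma}

\begin{proof}
Put $\ell=\log_hk$, so that $B\le\gamma\ell$.

If $k\le h$, then $h\ge2$ and $2h+k-1\le5(h-1)$, so (a) and \eqref{eq:B} give $\Delta\ge B/5$. If $h<k\le h^2$, then (a) gives $\Delta\ge\gamma(k-1)/(3k-1)\ge\gamma/5\ge B/10$. If $k>h^2$, apply (b) with $m=\lfloor\ell/2\rfloor\ge\ell/4$. Since $h^m/k\le k^{-1/2}$, we get $\Delta\ge\gamma\ell(1-2^{-1/2})/4\ge B/14$.

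For the first limit, apply (b) with $m=\lfloor\ell-\log_h\ell\rfloor$. Then $m/\ell\to1$ and $h^m/k\le1/\ell\to0$.

For the second, put $\eta=\sqrt{k/h}\to0$ and $a=\gamma-\lceil\eta\gamma\rceil$. As $\gamma\ge h-1\to\infty$, we have $a/\gamma\to1$. By (c), \eqref{eq:B} and $(k-1)/(h-1)\le\eta^2$,
\[
\frac B\Delta\le\frac\gamma a\cdot\frac h{h-1}+\frac{k-1}{h-1}\cdot\frac{\gamma}{\gamma-a}\le\frac\gamma a\cdot\frac h{h-1}+\eta\longrightarrow1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Theorem~\ref{thm:char}, $x(i,n)=w_i$. Put $W_i=\sum_{j\ge i}w_j$. A lone solver at depth $i$ can replace himself by a chain of any length, so $W_i\le\sigma w_i$. Therefore $W_{i+1}=W_i-w_i\le\delta W_i$, and
\[
\sum_{i\ge1}(w_i+\dots+w_{i+\gamma})=W_1+\dots+W_{\gamma+1}\le hW_1=\sum_{i\ge1}hw_i<\infty.
\]
So some $i$ satisfies $w_i+\dots+w_{i+\gamma}\le hw_i$.

Consider a leg of length at least $i+\gamma$ and probability $y$. Its agents at depths $i,\dots,i+\gamma$ earn at most $hw_iy$ in total. By merging they earn $w_iy'$, where $y'$ is the probability of the shortened leg. Thus $y'\le hy$, and the rule is $(\gamma,h)$-smooth. If $\Delta(k)$ is finite, Lemma~\ref{lem:const} applies; otherwise there is nothing to prove.
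\end{proof}

Under a fixed budget, the limit on the coalition size cannot be removed.

\begin{corollary}\label{cor:inf}
Every reward mechanism that is PO, IC, BB and CP has $\Delta(2)=\infty$.
\end{corollary}

\begin{proof}
We have $x(i,n)=w_i$ and $\sum_iw_i\le\Pi$. Merging the first $\gamma+1$ agents of a leg shows that the rule is $(\gamma,\Pi/w_1)$-smooth for every $\gamma$. Let $\gamma\to\infty$ in Lemma~\ref{lem:smooth}(a).
\end{proof}

\section{Geometric Flow Mechanism}\label{sec:gfm}

We now build an allocation rule that matches Theorem~\ref{thm:lower}. A \emph{gauge} is an increasing convex bijection $\psi:\mathbb R\to(0,\infty)$ with $\psi(0)=1$. At a \emph{price} $\mu\in\mathbb R$, agent $v$ has capacity $\kappa_v(\mu)=1/\psi(d_v+\mu)$. From the leaves upward, define
\[
Q_v=\sum_{u\in c_v}q_u,\qquad
q_v=\begin{cases}\kappa_v&\text{if $v$ is a solver,}\\ \min\{\kappa_v,Q_v\}&\text{otherwise,}\end{cases}
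\]
and define $Q_r$ by the same sum. Thus $q_v(\mu)$ is the largest flow that can pass through $v$ to the solvers. It is zero if $v$ is not live. If $v$ is live, $q_v$ is a continuous, strictly decreasing bijection from $\mathbb R$ to $(0,\infty)$, since finite sums and minima preserve this property.

\begin{definition}
The \emph{flow rule} with gauge $\psi$ starts from $\pi_r=1$ and works downward. At the owner and at each active non-solver $v$, let $\mu_v$ be the unique solution of $Q_v(\mu_v)=\pi_v$, and put $\pi_u=q_u(\mu_v)$ for $u\in c_v$. The path moves from $v$ to $u$ with probability $\pi_u/\pi_v$ and stops at the first solver.
\end{definition}

\begin{mechanism}[Geometric Flow Mechanism, GFM]
Given $\gamma\ge1$, $\sigma>1$ and a budget $\Pi$, define $\delta$ and $h$ by \eqref{eq:h}. Select the path by the flow rule with gauge $\psi_{\gamma,h}$, and pay
\[
x(i,n)=(1-\delta)\,\delta^{i-1}\,\Pi.
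\]
\end{mechanism}

An agent's capacity limits what he can attract by copying an answer. Capacities fall with depth, which favors short paths, but they fall slowly enough that merging does not pay. For $\sigma=2$ the reward is $2^{-i}\Pi$. This is the excluded endpoint $\alpha=1$ of the GCRM reward $\alpha^{n-i}(1+\alpha)^{-i}\Pi$.

\begin{theorem}\label{thm:gfm}
GFM is PO, BB, $\rho$-split for every $\rho\le1$, IC, $\sigma$-ASP and $(\gamma+1)$-CP. For every $k\ge1$, it has $\Delta(k)\le B_{\gamma,h}(k)$.
\end{theorem}

The mechanism does not need to know $k$. We prove the theorem through four lemmas about the flow rule with an arbitrary gauge, using two simple facts.

First, the inverse of a minimum of decreasing bijections is the minimum of their inverses. So every active non-solver $v$ satisfies
\begin{equation}\label{eq:price}
\mu_{p_v}=\min\{\kappa_v^{-1}(\pi_v),\ \mu_v\}.
\end{equation}
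In particular, prices never fall along a path.

Second, call $C\subseteq T_v$ a \emph{cut} of $T_v$ if no member is a proper ancestor of another and every path from $v$ to a solver in $T_v$ meets $C$. Then
\begin{equation}\label{eq:cut}
q_v\le\sum_{u\in C}q_u.
\end{equation}
This is trivial if $v\in C$. Otherwise $v$ is not a solver, so $q_v\le Q_v$ and we apply induction to the children.

A manipulation can change the prices throughout the tree. The first lemma lets us evaluate it at the old price.

\begin{lemma}\label{lem:compare}
Let $v$ be active in $T$. Let $T'$ arise by replacing $T_v$ with any tree, whose root is again called $v$. With primes denoting quantities in $T'$,
\[
\pi'_v\le\max\{\pi_v,\ q'_v(\mu_{p_v})\}.
\]
\end{lemma}

\begin{proof}
We may assume that $v$ is live in $T'$, since otherwise $\pi'_v=0$. Let $r=v_0,\dots,v_m=v$ be the path to $v$, and abbreviate $\pi_t=\pi_{v_t}$ and $\mu_t=\mu_{v_t}$. For $t<m$, let $R_t$ be the sum of $q_u$ over the children $u\ne v_{t+1}$ of $v_t$. This function is nonincreasing and is the same in both trees. We have
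\begin{equation}\label{eq:rest}
\pi_{t+1}=\pi_t-R_t(\mu_t),\qquad \pi'_{t+1}=\pi'_t-R_t(\mu'_t).
\end{equation}

We claim, by induction on $t<m$, that $\mu'_t\le\mu_t$ implies $\pi'_{t+1}\le\pi_{t+1}$. Assume $\mu'_t\le\mu_t$. By \eqref{eq:rest}, it suffices to show $\pi'_t\le\pi_t$. For $t=0$ both sides equal $1$. For $t\ge1$, suppose that $\pi'_t>\pi_t$. Then \eqref{eq:price} gives
\[
\mu'_{t-1}=\min\{\kappa_{v_t}^{-1}(\pi'_t),\mu'_t\}\le\min\{\kappa_{v_t}^{-1}(\pi_t),\mu_t\}=\mu_{t-1}.
\]
The claim for $t-1$ now yields $\pi'_t\le\pi_t$, a contradiction.

If $\mu'_{m-1}\le\mu_{m-1}$, the claim gives $\pi'_v\le\pi_v$. Otherwise $\pi'_v=q'_v(\mu'_{m-1})\le q'_v(\mu_{m-1})$.
\end{proof}

\begin{lemma}\label{lem:sybil}
Under the flow rule, no Sybil attack raises the probability that the attacker is on the selected path.
\end{lemma}

\begin{proof}
If the attacker $v$ is not active, none of his identities is active. So let $v$ be active, and call his root identity $v$ as well. Every path through one of his identities passes through this one. By Lemma~\ref{lem:compare} and $\pi_v=q_v(\mu_{p_v})$, it suffices to prove $q'_v\le q_v$.

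We always have $q'_v\le\kappa_v$, which settles the case of a solver. If $v$ is not a solver, the real children whom he invites form a cut of $T'_v$. Their subtrees lie at least as deep as before, so $q'_u\le q_u$ for each of them. By \eqref{eq:cut}, $q'_v\le Q_v$. Hence $q'_v\le\min\{\kappa_v,Q_v\}=q_v$.
\end{proof}

\begin{lemma}\label{lem:cp}
Let $x(i,n)=w_i=w_1\delta^{i-1}$ with $w_1>0$ and $0<\delta\le1$, and put $h_j=1+\delta+\dots+\delta^j$. Suppose that the gauge satisfies
\begin{equation}\label{eq:growth}
\psi(t+j)\le h_j\max\{1,\psi(t)\}\qquad(t\in\mathbb R,\ j=0,\dots,\gamma).
\end{equation}
Then, under the flow rule, no coalition that occupies at most $\gamma+1$ depths gains by merging, whatever its size.
\end{lemma}

\begin{proof}
Let $S$ be such a coalition, with top $v$. Let $T'=T/S$, and call the merged agent $v$. If $v$ is not active in $T$, he is not active in $T'$ and earns nothing. So assume that he is active, and put $\mu=\mu_{p_v}$.

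\textbf{(Before merging)} Call $u\in T_v$ \emph{tight} if $q_u(\mu)=\kappa_u(\mu)$. Let $C$ consist of the tight agents with no tight proper ancestor in $T_v$. Every solver is tight, so $C$ is a cut.

An agent $z\in T_v$ strictly above a member of $C$ is a live non-solver with $q_z(\mu)=Q_z(\mu)$. Working down from $v$, we obtain $\pi_z=Q_z(\mu)$, and so $\mu_z=\mu$, for every such $z$. Therefore
\[
\pi_u=\frac1{\psi(d_u+\mu)}\quad(u\in C),\qquad\sum_{u\in C}\pi_u=\pi_v.
\]
As $S$ is connected, its members on the path from $v$ to $u\in C$ are the first $j_u+1$ agents of that path, for some $0\le j_u\le\gamma$. Whenever the selected path contains $u$, these members receive $w_{d_v}h_{j_u}$. Consequently,
\begin{equation}\label{eq:honest}
\sum_{z\in S}U_z(T)\ge w_{d_v}A,\qquad\text{where }A=\sum_{u\in C}h_{j_u}\pi_u\ge\pi_v.
\end{equation}

\textbf{(After merging)} Put $b_u=1/\psi(d_u-j_u+\mu)$ for $u\in C$. We claim that
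\begin{equation}\label{eq:merged}
q'_v(\mu)\le\sum_{u\in C}b_u.
\end{equation}
If some $u\in C$ belongs to $S$, then $d_u-j_u=d_v$, so already $b_u=\kappa_v(\mu)\ge q'_v(\mu)$. Otherwise, by connectedness, $S$ avoids all subtrees rooted in $C$, and these contain every solver of $T_v$. So $C$ is a cut of $T'_v$, where $u\in C$ has depth $d_u-j_u$ and capacity $b_u$. Now \eqref{eq:merged} follows from \eqref{eq:cut}.

Applying \eqref{eq:growth} with $t=d_u-j_u+\mu$ and $j=j_u$ gives $\min\{1,b_u\}\le h_{j_u}\pi_u$. Hence
\[
\min\{1,q'_v(\mu)\}\le\sum_{u\in C}\min\{1,b_u\}\le A.
\]
Since $\pi'_v\le1$, Lemma~\ref{lem:compare} gives $\pi'_v\le\max\{\pi_v,\min\{1,q'_v(\mu)\}\}\le A$. The merged agent thus earns at most $w_{d_v}A$, and \eqref{eq:honest} completes the proof.
\end{proof}

\begin{lemma}\label{lem:detour}
The flow rule has $\Delta(k)\le\psi^{-1}(k)$.
\end{lemma}

\begin{proof}
Working upward from a solver at depth $D$, every agent $z$ on his path has $q_z(\mu)\ge1/\psi(D+\mu)$. So $1=Q_r(\mu_r)\ge1/\psi(D+\mu_r)$, which means $\mu_r\ge-D$. By \eqref{eq:price}, all prices are at least $-D$. Every solver $s$ therefore has $\pi_s\le1/\psi(d_s-D)$. By Jensen's inequality,
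\[
\psi(\mathbb E[n]-D)\le\sum_{s\text{ solver}}\pi_s\,\psi(d_s-D)\le k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gfm}]
\textbf{(PO, BB and $\rho$-split)} The rewards $w_i=(1-\delta)\delta^{i-1}\Pi$ are positive and decreasing, and the first $n$ sum to $(1-\delta^n)\Pi$.

\textbf{(IC and $\sigma$-ASP)} We have $U_v=w_{d_v}\pi_v$, so Lemma~\ref{lem:sybil} gives IC. A selected path contains at most one of the attacker's identities at each depth $i\ge d_v$. He therefore earns at most $\pi_v\sum_{i\ge d_v}w_i=\sigma U_v$.

\textbf{($(\gamma+1)$-CP)} Let $\psi=\psi_{\gamma,h}$ and $0\le j\le\gamma$. Convexity and \eqref{eq:period} give
\[
\psi(t+j)\le\Big(1-\frac j\gamma+\frac j\gamma h\Big)\psi(t)\le h_j\,\psi(t).
\]
The last step holds because $h_j$ is concave in $j$, with $h_0=1$ and $h_\gamma=h$. So Lemma~\ref{lem:cp} applies.

The bound on the detour is Lemma~\ref{lem:detour}.
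\end{proof}

GFM also gives an approximate core property. In a \emph{joint deviation}, a coalition $S$ replaces itself by any finite rooted tree of identities, whose root takes the place of its top. It attaches or drops its outside children freely, and it may report the answer at any identities if some member knows it. This covers partial mergers, reordering and the exclusion of rivals.

\begin{corollary}\label{cor:core}
Under GFM, a joint deviation multiplies the total expected reward of a coalition occupying at most $\gamma+1$ depths by at most $\sigma$.
\end{corollary}

\begin{proof}
The deviation is a Sybil attack by $[S]$ in $T/S$. It earns at most $\sigma U_{[S]}(T/S)$, which is at most $\sigma\sum_{v\in S}U_v(T)$ by Lemma~\ref{lem:cp}.
\end{proof}

Theorem~\ref{thm:char} leaves no premium for solving the task. One tree-dependent payment restores it for a lone solver. Let the \emph{pivot} be the deepest agent who lies on the path to every solver, if there is one, and pay him a fixed bonus.

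A coalition with top $v$ that does not contain the pivot cannot obtain this bonus by a joint deviation. If some solver lies outside $T_v$, he stays outside. Otherwise all solvers lie in the pivot's subtree, which the coalition can only keep or drop as a whole. The bonus therefore preserves IC, $\sigma$-ASP, $(\gamma+1)$-CP and the detour bound. It enlarges the budget and may violate $\rho$-split.

\section{Uniform Flow Mechanism}\label{sec:ufm}

Corollary~\ref{cor:inf} suggests relaxing the fixed budget if coalitions of all sizes are to be resisted. In this section we impose no budget or Sybil constraint, and we allow much more general rewards.

A \emph{payment scheme} is an allocation rule with nonnegative payments that give every agent on the selected path at least $1$. Payments may depend on the whole tree and may go to agents off the path. Without incentive constraints, the owner would pay $D(T)$. Let $\mathrm{Ov}(k)$ be the supremum of her expected total payment minus $D(T)$, over trees with between $1$ and $k$ solvers.

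\begin{mechanism}[Uniform Flow Mechanism, UFM]
Pay $1$ to each agent on the selected path. For finite $\gamma$, $\mathrm{UFM}_\gamma$ uses the flow rule with gauge $\psi_{\gamma,\gamma+1}$. $\mathrm{UFM}_\infty$ uses the gauge $\psi_\infty$ that equals $1+t$ for $t\ge0$ and $e^t$ for $t<0$.
\end{mechanism}

\begin{theorem}\label{thm:ufm}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] $\mathrm{UFM}_\gamma$ is IC and $(\gamma+1)$-CP, and has $\mathrm{Ov}(k)\le B_{\gamma,\gamma+1}(k)$. Every $(\gamma+1)$-CP payment scheme has $\mathrm{Ov}(k)\ge B_{\gamma,\gamma+1}(k)/14$. The factor $1/14$ improves to $1-o(1)$ as $k\to\infty$ with $\gamma$ fixed, and as $\gamma/k\to\infty$.
\item[(b)] $\mathrm{UFM}_\infty$ is IC and CP, and has $\mathrm{Ov}(k)\le k-1$. Every CP payment scheme has $\mathrm{Ov}(k)\ge k-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(Upper bounds)} Take $\delta=1$, so that $h_j=j+1$. For finite $\gamma$, condition \eqref{eq:growth} follows as in Theorem~\ref{thm:gfm}. For $\psi_\infty$ it holds for every $j$. Indeed, $1+t+j\le(1+j)(1+t)$ when $t\ge0$, and $\psi_\infty(t+j)\le1+j$ when $t<0$. The total payment is the length of the path, so Lemmas~\ref{lem:sybil}, \ref{lem:cp} and~\ref{lem:detour} give all the claims about UFM.

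\textbf{(Lower bounds)} Take a $(\gamma+1)$-CP payment scheme with $\Delta:=\mathrm{Ov}(k)<\infty$. Every agent has $U_v\ge\pi_v$, and the sum of $\pi_v$ over all agents is $\mathbb E[n]\ge D$. So on every $k$-spider the detour is at most $\Delta$, and
\[
\sum_v(U_v-\pi_v)\le\Delta.
\]
A leg of probability $y$ and length at least $N(\gamma+1)$ contains $N$ disjoint blocks of $\gamma+1$ consecutive agents. One of these blocks earns at most $(\gamma+1)y+\Delta/N$. By merging, it earns at least the probability $y'$ of the shortened leg. Hence $y'\le(\gamma+1)y+\Delta/N$.

The rule is therefore $(\gamma,\gamma+1)$-smooth, and Lemma~\ref{lem:const} proves (a). For (b), fix $k$ and let $\gamma\to\infty$. By \eqref{eq:B}, $B_{\gamma,\gamma+1}(k)=k-1$ once $\gamma+1\ge k$, so (a) gives $\mathrm{Ov}(k)\ge k-1$.
\end{proof}

In the worst case, full collusion-proofness thus costs one unit for each solver beyond the first, with no dependence on the depth or size of the tree. Paying the losers directly cannot lower this cost.

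\section{Numerical Evaluations}\label{sec:num}

Consider the example in the introduction, with legs of lengths $1$ and $2$. Under the shortest path rule, merging raises the pair's reward from $0$ to $x(1,1)/2$. Under GFM with $\sigma=2$ and $\gamma=1$, the legs have probabilities $3/5$ and $2/5$. The pair earns $\frac25(\frac12+\frac14)\Pi=0.3\,\Pi$ honestly and $0.25\,\Pi$ by merging.

Table~\ref{tab} evaluates our formulas for several parameters. In these cases the gap between the bounds is well below $14$.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
Sybil factor $\sigma$ & Coalition size $\gamma+1$ & $h$ & $k=10$ & $k=1000$\\
\hline
2 & 2 & $3/2$ & $[1.9,\ 5.7]$ & $[10.4,\ 17.1]$\\
2 & 3 & $7/4$ & $[2.7,\ 8.2]$ & $[15.2,\ 24.6]$\\
4 & 3 & $37/16$ & $[1.8,\ 5.4]$ & $[10.1,\ 16.4]$\\
\hline
\end{tabular}
\caption{Intervals containing the optimal worst-case detour among the mechanisms of Theorem~\ref{thm:lower}. Lower ends come from Lemma~\ref{lem:smooth}(b) and upper ends from GFM, rounded outward.}
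\label{tab}
\end{table}

\section{Conclusion}\label{sec:con}

When solvers compete, collusion-proofness constrains the choice of path as well as the rewards. Together with incentive compatibility, it forces positive rewards of the form $x(i,n)$ to ignore the length of the path, and it forces the owner to take a longer route some of the time. GFM keeps this detour within a constant factor of the optimum for every coalition bound and Sybil factor. Without budget and Sybil constraints, $\mathrm{UFM}_\infty$ attains the exact optimal worst-case overpayment against coalitions of all sizes.

We have not determined the exact optimal detour for fixed $k$, $\gamma$ and $\sigma$. Our guarantees cover connected coalitions only, and our lower bounds are worst-case over trees. Coalitions that span unrelated branches, average-case detours on random trees, and Sybil constraints for general payment schemes remain open.

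\begin{thebibliography}{99}

\bibitem[Abe and Long(1999)]{al}
N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.

\bibitem[Chen et~al.(2013)]{chen}
W.~Chen, Y.~Wang, D.~Yu and L.~Zhang. Sybil-proof mechanisms in query incentive networks. In \emph{ACM EC}, 2013. arXiv:1304.7432.

\bibitem[Douceur and Moscibroda(2007)]{dm}
J.~R. Douceur and T.~Moscibroda. Lottery trees: motivational deployment of networked systems. In \emph{SIGCOMM}, 2007.

\bibitem[Hardt and Talwar(2010)]{ht}
M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[Kleinberg and Raghavan(2005)]{kr}
J.~Kleinberg and P.~Raghavan. Query incentive networks. In \emph{FOCS}, 2005.

\bibitem[Koutsoupias(2014)]{kout}
E.~Koutsoupias. Scheduling without payments. \emph{Theory of Computing Systems}, 54, 2014.

\bibitem[Lyons(1990)]{lyons}
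R.~Lyons. Random walks and percolation on trees. \emph{Annals of Probability}, 18, 1990.

\bibitem[McSherry and Talwar(2007)]{mt}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Nath et~al.(2012)]{nath}
S.~Nath, P.~Dayama, D.~Garg, Y.~Narahari and J.~Zou. Mechanism design for time critical and cost critical task execution via crowdsourcing. In \emph{WINE}, 2012. arXiv:1208.1676.

\bibitem[Rahwan et~al.(2014)]{rahwan}
T.~Rahwan, V.~Naroditskiy, T.~Michalak, M.~Wooldridge and N.~R. Jennings. Towards a fair allocation of rewards in multi-level marketing. arXiv:1404.0542, 2014.

\bibitem[Tang and Zhang(2023)]{tz}
P.~Tang and Y.~Zhang. Collusion-proof and Sybil-proof reward mechanisms for query incentive networks. arXiv:2302.06061, 2023.

\bibitem[Zhang et~al.(2020)]{zzz}
Y.~Zhang, X.~Zhang and D.~Zhao. Sybil-proof answer querying mechanism. In \emph{IJCAI}, 2020. arXiv:2005.13224.

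\bibitem[Zhang et~al.(2026)]{pdm}
X.~Zhang, Z.~Li, Y.~Cao, Y.~Huang and H.~Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.

\end{thebibliography}
\end{document}
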